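# Sublinear Terminal Error of Diffusion Samplers: An Inverse Theorem and an Extrapolation Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion or flow-matching sampler usually ends by applying the denoiser once, at a switching scale $a$. On smooth closed manifolds this step has error of order $a^2$, but the exponents measured on image checkpoints are below one. We determine what such an exponent means for an exact denoiser, and whether extrapolation can raise it. Let $m(a)$ be the $W_2$ error of the terminal step and $M(a)$ the minimum mean-square error. For every data law with finite second moment, in every dimension,
$$
m(a)\le\sqrt{M(a)}\le 11\,a\int_a^\infty \frac{m(s)}{s^2}\,ds .
$$
It follows that a terminal exponent $\nu<1$, in law or seed by seed, is equivalent to growth of the effective dimension $M(a)/a^2$ at the rate $a^{2\nu-2}$, given a normalization at the coarsest scale. Such an exponent is unchanged by bi-Lipschitz deformations of the data. We then prove that no fixed linear extrapolation along the exact trajectory improves the same-seed exponent, whatever its number of nodes and even if its weights are tuned to $\nu$. For $\nu<1/2$, the barrier also holds in $W_2$ and at each individual scale. All constants are independent of the ambient dimension.

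## 1 Introduction

A sampler integrates the probability-flow equation down to a positive noise level $a$ and crosses the remaining interval with a terminal map. The standard choice is the posterior mean $D(\cdot,a)$. Zhang (2026) shows that its $W_2$ error for exact input is at most $a\sqrt d$ for every law on $\mathbb R^d$, of order $a^{3/2}$ on an interval, and of order $a^2$ on a smooth closed manifold. That paper also constructs extrapolated maps, FE3 and FE4, of orders three and four along smooth trajectories.

The same paper measures the same-seed terminal error of two CIFAR-10 checkpoints and finds the exponents $0.757$ and $0.898$. Both lie below the universal exponent one. There is no contradiction, because $a\sqrt d$ can be far from sharp over many scales when $d$ is large. The measurement does raise a question that small-noise expansions in fixed dimension cannot address.

> Which data laws have a terminal exponent below one, and can a higher-order terminal map raise it?

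The first answer is a dimension-free inverse theorem. Write $M(s)$ for the minimum mean-square error (MMSE) at noise level $s$. The ratio $k(s)=M(s)/s^2$ counts the dimensions of the data that are visible at that level. We show that $k$ cannot grow under refinement unless the terminal map makes an error. Below exponent one, the terminal error is therefore comparable to $\sqrt M$. On a manifold, by contrast, $k$ tends to a constant and the terminal error is only of order $M$.

The second answer is negative. If the error vector had the form $a^\nu v$ plus smaller terms, Richardson extrapolation with exponent $\nu$ would cancel it. We show that for $\nu<1$ the error vectors at well-separated scales are nearly orthogonal. Their spectrum in log-noise time is then spread out, and no fixed linear filter removes it.

The closest earlier lower bound is the second-moment comparison used by Zhang (2026). With $V$ the total variance of the data, that argument gives $m\ge\sqrt V-\sqrt{V-M}$. If $\sqrt M$ has exponent $\nu$, this only places the terminal exponent in $[\nu,2\nu]$. Freirich et al. (2021) identify $m^2$ as the least extra distortion incurred by requiring an estimator to have the data law, so our bounds also apply to that cost. Beyler and Bach (2025) bound the denoising error from above under regularity assumptions. Brosse and Dalalyan (2026) prove a universal local error bound with a constant of order $d^{3/2}$. The MMSE curve and the rate–distortion function enter upper bounds for sampling error in Wainwright (2026) and Aghapour and Bayraktar (2026). Our inequality runs the other way and recovers the MMSE from the sampler's error.

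Several classical ideas are used. The limit of $k$ at zero is the MMSE dimension of Wu and Verdú (2011). The inverse theorem has the form of Marchaud's inequality between the first and second moduli of smoothness (DeVore and Lorentz, 1993, Chapter 2), although the proof is different. The last step of the barrier is the logarithmic-integral argument of Szegő–Kolmogorov prediction theory.

**Contributions.** (i) We prove a dimension-free inverse inequality for the terminal error, assuming only a finite second moment. (ii) We characterize sublinear terminal exponents and prove their bi-Lipschitz invariance. (iii) We prove an order barrier for linear extrapolation along exact trajectories.

## 2 Preliminaries: one terminal map, four error scales

**Noised marginals and exact trajectories.** Let $X_0\sim p_0$ have finite second moment in $\mathbb R^d$. Let $X_s=X_0+sZ\sim p_s$, where $Z$ is an independent standard Gaussian. Put
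$$
D(x,s)=\mathbb E[X_0\mid X_s=x],\qquad \eta(x,s)=\frac{x-D(x,s)}{s}=\mathbb E[Z\mid X_s=x].
$$
For random vectors, $\langle U,U'\rangle=\mathbb E[U\cdot U']$ and $\|U\|^2=\langle U,U\rangle$. The Euclidean norm is $|\cdot|$.

The probability-flow equation $x'(s)=\eta(x(s),s)$ has a unique flow on $s>0$, and this flow transports the laws $p_s$ (see Brosse and Dalalyan, 2026, Section 2). An *exact trajectory* is a random solution with $x(s)\sim p_s$. Along it, write
$$
\eta_s=\eta(x(s),s),\qquad D_s=D(x(s),s)=x(s)-s\eta_s .
$$
The process $\eta_s$ has continuous paths and is bounded in $L^4$ by conditional Jensen, so it is continuous in $L^2$. Hence $x(\cdot)$ is a $C^1$ curve in $L^2$ with bounded speed, and it has a limit $x(0)\sim p_0$. Gaussian-interpolant flow matching has the same trajectories after a change of scale and time.

**Terminal errors.** The terminal error in law and the same-seed terminal error are
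$$
m(a)=W_2\big(D(\cdot,a)_\#p_a,\,p_0\big),\qquad E(a)=\|D_a-x(0)\|.
$$

**Estimation error and information.** Define
$$
M(s)=\|X_0-D(X_s,s)\|^2,\qquad k(s)=\frac{M(s)}{s^2},\qquad N(s)=2s^2I(X_0;X_s).
$$
The function $M$ is continuous, nondecreasing, and at most $V=\|X_0-\mathbb EX_0\|^2$. With $D=D(X_s,s)$, orthogonality of conditional expectation gives
$$
\|D\|^2=\langle D,X_0\rangle=\|X_0\|^2-M(s),\qquad \langle D,X_s\rangle=\|X_0\|^2,\qquad \|X_s-D\|^2=ds^2-M(s).\tag{1}
$$
The I–MMSE formula (Guo et al., 2005) reads
$$
N(s)=2s^2\int_s^\infty \frac{M(\sigma)}{\sigma^3}\,d\sigma=2\int_1^\infty \frac{M(us)}{u^3}\,du.\tag{2}
$$
Thus $N$ is nondecreasing and $M\le N\le V$.

**Two auxiliary facts.** Both are proved in Appendix A. The first expresses the classical fact that the denoiser is the gradient of a convex function.

**Lemma 1 (Re-pairing).** *Let $Y\sim p_s$. Every $Y'\sim p_s$ on the same probability space satisfies*
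$$
\|Y'-D(Y,s)\|^2\ge ds^2-M(s).\tag{3}
$$
*If $X^*\sim p_0$ and $Z^*\sim\mathcal N(0,I)$ are independent of each other, and coupled to $Y$ in any way, then*
$$
2s\,\big|\langle D(Y,s),Z^*\rangle\big|\le\|D(Y,s)-X^*\|^2+M(s).\tag{4}
$$

**Lemma 2 (Denoiser increments).** *Along an exact trajectory, for $0<s\le a$,*
$$
\|D_a-D_s\|^2\le M(a)-M(s),\qquad |\langle D_a,\eta_s\rangle|\le M(a)/a .
$$

Related comparisons with posterior sampling appear in Theis et al. (2022), for low noise and for product laws, and in Ohayon et al. (2024), for a different flow. We use Lemma 2 as a tool and claim no priority for it. Letting $s\to0$ orders the four error scales:
$$
m\le E\le\sqrt M\le\sqrt N.\tag{5}
$$
The next two sections reverse this chain.

## 3 An inverse theorem for the terminal error

No pointwise bound $\sqrt M\le Cm$ can hold, since a smooth closed manifold has $\sqrt{M(a)}\asymp a$ and $m(a)\asymp a^2$. In that example the effective dimension was acquired at coarser scales. The theorem says that the terminal error must have been large there.

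**Theorem 1 (Dimension-free inverse inequality).** *Let $p_0$ have finite second moment.*

(i) *For all $0<a\le b<\infty$,*
$$
\sqrt{k(a)}\le\sqrt{2k(b)}+11\int_a^b\frac{m(s)}{s^2}\,ds.\tag{6}
$$
*In particular,*
$$
\sqrt{M(a)}\le 11\,a\int_a^\infty\frac{m(s)}{s^2}\,ds.\tag{7}
$$

(ii) *If $0\le\nu<1$ and $s^{-2\nu}M(s)$ is nonincreasing on $[a,\sqrt2a]$, then*
$$
\frac{1-\nu}{6}\sqrt{M(a)}\le m(a)\le E(a)\le\sqrt{M(a)}.\tag{8}
$$

Part (ii) requires only that the log–log slope of $\sqrt M$ be at most $\nu$ over half an octave.

Inequality (7) is sharp up to its constant. For $p_0=\mathcal N(0,I_d)$, we have $m(s)=\sqrt d\,\big(1-(1+s^2)^{-1/2}\big)$, and so
$$
\int_0^\infty m(s)s^{-2}\,ds=\sqrt d=\sqrt{k(0^+)}.
$$
The same example shows that the kernel $as^{-2}$ cannot be replaced by a constant multiple of $a^\theta s^{-1-\theta}$ for any $\theta>1$.

Both parts follow from a comparison of two noise levels.

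**Proposition 1 (Two-scale inequality).** *Let $a,b>0$ and $c^2=a^2+b^2$. Then*
$$
a^2\big(k(a)-k(c)\big)+b\int_b^c\big(k(s)-k(c)\big)\,ds\le\sqrt5\,m(a)\sqrt{M(c)}.\tag{9}
$$
*Consequently, for all $0<a<c$,*
$$
M(a)\le\frac32\,\frac{a^2}{c^2}\,M(c)+\sqrt5\,m(a)\sqrt{M(c)}.\tag{10}
$$

The proof reaches level $c$ from a sample at level $a$ by two routes that share their fresh noise. The first route adds noise of size $b$ directly. The second denoises, corrects the result to an exact data sample at cost $m(a)$, adds the same noise, and follows the probability flow upward from $b$ to $c$. Lemma 1 compares the two outcomes. The left side of (9) vanishes when $k$ is constant, so the inequality can be integrated over any number of scales without accumulating a loss. Proofs are in Appendix B.

## 4 Classification of sublinear exponents

In fixed dimension, $M(s)\le ds^2$ confines a sublinear law to a bounded range of scales. We therefore work on an interval and require constants that depend on neither its length nor $d$.

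**Definition 1.** A function $f$ has *exponent $\nu$ on $[\sigma_-,\sigma_+]$ with constants $(K,\kappa)$* if
$$
\kappa^{-1}Ks^\nu\le f(s)\le\kappa Ks^\nu\qquad(\sigma_-\le s\le\sigma_+).
$$
The amplitude $K>0$ is arbitrary and may grow with $d$.

**Theorem 2 (Equivalence of sublinear exponents).** *For $0<\nu<1$ and $\kappa\ge1$ there is $C=C(\nu,\kappa)$ with the following property. Suppose that one of $m$, $E$, $\sqrt M$, $\sqrt N$ has exponent $\nu$ on $[\sigma_-,\sigma_+]$ with constants $(K,\kappa)$, and that*
$$
\sqrt{N(\sigma_+)}\le\kappa K\sigma_+^\nu.\tag{11}
$$
*Then all four have exponent $\nu$ on $[C\sigma_-,\sigma_+/C]$ with constants $(K,C)$.*

Thus a terminal exponent $\nu<1$ says precisely that the effective dimension and the mutual information both grow like $s^{2\nu-2}$.

Condition (11) holds, for example, when $\sqrt V\le\kappa K\sigma_+^\nu$. Some condition at the coarse end is needed. Appending $n$ independent Gaussian coordinates of very large variance adds almost $ns^2$ to $M(s)$ and arbitrarily little to $m$ and $E$. Table 1 shows that the restriction $\nu<1$ is also necessary.

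| Data law | Exponent of $\sqrt M$ | Exponent of $m$ | Source for $m$ |
|---|---|---|---|
| Smooth positive density on a closed manifold | $1$ | $2$ | Zhang (2026) |
| Uniform on an interval | $1$ | $3/2$ | Zhang (2026) |
| Any law with $k(s)\asymp K^2s^{2\nu-2}$, $0<\nu<1$, and (11) | $\nu$ | $\nu$ | Theorem 2 |

*Table 1. Below exponent one, the MMSE determines the terminal order. At exponent one, it does not.*

**Corollary 1 (Bi-Lipschitz invariance).** *Let $p_0$ satisfy the hypotheses of Theorem 2. Let $F$ be an $L$-bi-Lipschitz map from its support into a Euclidean space of any dimension. Then the conclusion of Theorem 2 holds for $F_\#p_0$, with $C$ depending only on $\nu$, $\kappa$ and $L$.*

Proofs are in Appendix C.

**Power-law spectra and their deformations.** Let $p_0$ be Gaussian with covariance eigenvalues $i^{-\alpha}$, $1\le i\le d$, where $\alpha>1$. Then
$$
M(s)=\sum_{i\le d}\frac{i^{-\alpha}s^2}{i^{-\alpha}+s^2}\asymp s^{2-2/\alpha}\qquad(d^{-\alpha/2}\le s\le1),
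$$
and $V$ is bounded independently of $d$. The terminal exponent is $1-1/\alpha$. By Corollary 1, every bi-Lipschitz image of this law has the same exponent, however curved or nonsmooth it is. In particular, every $\nu\in(0,1)$ occurs on arbitrarily long ranges of scales.

**The switching rule.** Suppose a base solver contributes $W_2$ error $O(h^p)$ after the terminal map. By the triangle inequality, the endpoint error is $O(h^p)$ if and only if $m(a)=O(h^p)$. In the range covered by Theorem 2, and for fixed $K$, this means $a=O(h^{p/\nu})$. The rule for manifolds is $a=O(h^{p/2})$.

## 5 Extrapolated terminal maps

**Linear rules.** In this section $a$ is the lowest noise level that the rule uses. A *linear terminal rule* is a finite signed measure $w$ on $[1,R]$ with total mass one. Its output and same-seed error are
$$
z_a=\int D_{\rho a}\,w(d\rho),\qquad E_w(a)=\|z_a-x(0)\|.
$$
With exact stages, FE3 is $\frac43\delta_1-\frac13\delta_2$ and FE4 is $\frac94\delta_1-\frac43\delta_{3/2}+\frac1{12}\delta_3$. The Richardson rule tuned to exponent $\nu$ is $(2^\nu\delta_1-\delta_2)/(2^\nu-1)$.

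The definition also covers multistep and Hermite formulas $\sum_i\big(\alpha_iD_{\rho_ia}+\beta_ix(\rho_ia)\big)$ that are exact for point masses. Exactness means $\sum_i(\alpha_i+\beta_i)=1$ and $\sum_i\beta_i\rho_i=0$. The flow equation gives
$$
x(\rho a)=\rho\,x(a)-\rho\int_1^\rho D_{ra}\,\frac{dr}{r^2},
$$
and substitution removes $x(a)$ and leaves a measure of mass one.

**The error vector changes direction.** Put $\xi_s=D_s-x(0)$.

**Proposition 2 (Decorrelation across scales).** *For every $p_0$ with finite second moment and $0<b\le a$,*
$$
|\langle\xi_b,\xi_a\rangle|\le M(b)+2\,\frac ba\,M(a).
$$

If $E$ and $\sqrt M$ have exponent $\nu\in(0,1)$, the cosine of the angle between $\xi_b$ and $\xi_a$ is therefore $O\big((b/a)^{\min(\nu,1-\nu)}\big)$. The inverse theorem is what makes this bound useful, since it shows that $\|\xi_s\|$ is as large as $\sqrt{M(s)}$.

**Theorem 3 (Extrapolation barrier).** *For $0<\nu<1$ and $\kappa\ge1$ there is $C=C(\nu,\kappa)$ with the following property. Suppose that $E$ and $\sqrt M$ have exponent $\nu$ on $[\sigma_-,\sigma_+]$ with constants $(K,\kappa)$, as in the conclusion of Theorem 2. Let $w$ be a linear terminal rule and put*
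$$
A=\int\rho^\nu\,|w|(d\rho)\ge1 .
$$

(i) *If $[a_0,a_1]\subset[\sigma_-,\sigma_+]$ and $T:=\log(a_1/a_0)\ge(2A)^C(1+\log R)$, then*
$$
\frac1T\int_{a_0}^{a_1/R}\left(\frac{E_w(a)}{Ka^\nu}\right)^2\frac{da}{a}\ge(2A)^{-C}.
$$

(ii) *If $\nu<1/2$, then every $a$ with $(2A)^C\sigma_-\le a\le\sigma_+/R$ satisfies*
$$
W_2\big(\operatorname{Law}(z_a),p_0\big)\ge(2A)^{-C}Ka^\nu .
$$

Proofs are in Appendix D.

The triangle inequality gives $E_w(a)\le\kappa AKa^\nu$ on $[\sigma_-,\sigma_+/R]$, so both lower bounds have the right order. The rule may be chosen with full knowledge of $p_0$. It enters the constants through the size of its weights and the span of its nodes, but not through their number. In (i) the rule is fixed across the interval, while in (ii) it may depend on $a$.

### 5.1 Interpretation for learned checkpoints

A trained network need not be the posterior mean of any law, so these theorems do not identify the cause of the measured exponents. They show that exponents below one need not come from training error, and they suggest a test. If the slope of $\sqrt M$ is at most $0.757$ on $[a,\sqrt2a]$, then (8) places the exact same-seed error between $0.04\sqrt{M(a)}$ and $\sqrt{M(a)}$. Proposition 2 further predicts that the measured error vectors decorrelate as the scales separate.

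The constants in Theorem 3 are large. It is a statement about order and does not exclude a useful constant-factor gain over a short range of scales.

## 6 Conclusion

Every increase in effective dimension forces a terminal error. Below exponent one, this mechanism accounts for the whole error up to constants. The terminal exponent then depends only on the bi-Lipschitz class of the data law. The error vector has no leading term to cancel, and linear extrapolation leaves its order unchanged.

Three questions are not settled here. For $1/2\le\nu<1$, the barrier is proved for same-seed error on average over scales, and we do not know whether it holds in $W_2$. Nonlinear rules and evaluations away from the exact trajectory, including the numerical stages of FE3 and FE4, are not covered. Finally, we do not know whether (7) can be strengthened to $k(a)\le C\int_a^\infty m(s)^2s^{-3}\,ds$ with a universal constant.

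## Appendix A. Proofs of the auxiliary lemmas

Given $Y\sim p_s$, a *posterior split* of $Y$ is a pair $(X^*,Z^*)$ obtained as follows. Draw $X^*$ from the conditional law of $X_0$ given $X_s=Y$, using fresh randomness, and set $Z^*=(Y-X^*)/s$. The pair has law $p_0\otimes\mathcal N(0,I)$. Given $Y$ and all previously constructed variables, its conditional means are $D(Y,s)$ and $\eta(Y,s)$.

*Proof of Lemma 1.* We have $D(\cdot,s)=\nabla\psi$, where
$$
\psi(y)=s^2\log\mathbb E\exp\!\Big(\frac{y\cdot X_0-|X_0|^2/2}{s^2}\Big).
$$
The function $\psi$ is convex and lies between an affine function and $|y|^2/2$, so it is $p_s$-integrable. Hence
$$
\langle D(Y,s),Y'-Y\rangle\le\mathbb E\psi(Y')-\mathbb E\psi(Y)=0 .
$$
Since $\|Y'\|=\|Y\|$, this gives $\|Y'-D(Y,s)\|^2\ge\|Y-D(Y,s)\|^2$, and (1) yields (3).

Now take $Y'=X^*\pm sZ^*$. The left side of (3) equals
$$
\|X^*-D(Y,s)\|^2+ds^2\mp2s\langle D(Y,s),Z^*\rangle,
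$$
which proves (4). ∎

*Proof of Lemma 2.* Put $g(s)=\langle D_a,\eta_s\rangle$ and $S(s)=\|D_a-D_s\|^2+M(s)+M(a)$. The function $g$ is continuous, and $g(a)=M(a)/a$ by (1). Using (1) and $D_s=x(a)-\int_s^a\eta_\sigma\,d\sigma-s\eta_s$, we get
$$
\tfrac12S(s)=\|X_0\|^2-\langle D_a,D_s\rangle=\int_s^ag(\sigma)\,d\sigma+sg(s).\tag{12}
$$
Apply (4) at level $a$, with $Y=x(a)$ and a posterior split of $x(s)$. Since $\|D_a-X^*\|^2=\|D_a-D_s\|^2+M(s)$, it gives
$$
2a|g(s)|\le S(s).\tag{13}
$$
For $s<a$, let $\bar g(s)$ be the average of $g$ over $[s,a]$. By (12) and (13), $g\le\bar g$. Hence $\bar g'=(\bar g-g)/(a-s)\ge0$, and so $g(s)\le\bar g(s)\le g(a)$.

Now (12) gives $S(s)\le2M(a)$, which is the first claim. The second follows from (13). ∎

## Appendix B. Proofs for the inverse theorem

### B.1 The two-scale inequality

*Proof of Proposition 1.* Let $Y=X_0+aZ$. By gluing an optimal coupling, construct $X'\sim p_0$ with $\|X'-D(Y,a)\|=m(a)$. Let $Z'$ be a standard Gaussian independent of $(X_0,Z,X')$, and put
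$$
W=Y+bZ'\sim p_c,\qquad U=D(W,c),\qquad Y'=X'+bZ'\sim p_b .
$$
We bound $\|X'-U\|^2$ from both sides.

*Upper bound.* Since $X_0\to Y\to W$ is a Markov chain, $U=\mathbb E[D(Y,a)\mid W]$. By (1), $\|D(Y,a)-U\|^2=M(c)-M(a)$. The triangle inequality gives
$$
\|X'-U\|^2\le M(c)-M(a)+m(a)\Big(2\sqrt{M(c)-M(a)}+m(a)\Big).
$$
Coupling $D(Y,a)$ with $X_0$ shows that $m(a)\le\sqrt{M(a)}$. By Cauchy–Schwarz, the last bracket is then at most $\sqrt{5M(c)}$. Writing $M(c)-M(a)$ in terms of $k$, we obtain
$$
\|X'-U\|^2\le b^2k(c)-a^2\big(k(a)-k(c)\big)+\sqrt5\,m(a)\sqrt{M(c)}.\tag{14}
$$

*Lower bound.* Let $y(s)$ solve the probability-flow equation with $y(b)=Y'$. It is an exact trajectory. Write $\widetilde D_s=D(y(s),s)$ and
$$
G(s)=\|y(s)-U\|^2-ds^2 .
$$
The flow equation gives
$$
\frac{d}{ds}\frac{\|y-U\|^2}{s}=\frac{2\langle y-U,\,y-\widetilde D_s\rangle-\|y-U\|^2}{s^2}=\frac{\|y-\widetilde D_s\|^2-\|\widetilde D_s-U\|^2}{s^2}.
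$$
By (1), this is at most $d-k(s)$, so $(G(s)/s)'\le-k(s)$. Since $y(c)\sim p_c$, inequality (3) gives $G(c)\ge-c^2k(c)$. Integrating from $b$ to $c$,
$$
G(b)\ge b\int_b^ck(s)\,ds-bc\,k(c).\tag{15}
$$

It remains to compute $G(b)$. Gaussian regression gives $\mathbb E[bZ'\mid X_0,W]=(b^2/c^2)(W-X_0)$, and $\langle U,W-X_0\rangle=M(c)$ by (1). Thus $\langle U,bZ'\rangle=b^2k(c)$. Since $X'$ is independent of $Z'$,
$$
G(b)=\|X'-U\|^2-2b^2k(c).
$$
Together with (15), this gives
$$
\|X'-U\|^2\ge b^2k(c)+b\int_b^c\big(k(s)-k(c)\big)\,ds .
$$
Comparison with (14) proves (9).

For (10), use $k(s)\ge0$ and $b(c-b)=a^2b/(b+c)\le a^2/2$. ∎

### B.2 Integration over scales

*Proof of Theorem 1.* Put $\gamma=1-2^{-1/2}$ and
$$
\bar k(t)=\frac1t\int_t^{\sqrt2t}k(s)\,ds .
$$
Since $M$ is nondecreasing,
$$
\gamma k(t)\le\bar k(t)\le2\gamma k(\sqrt2t).\tag{16}
$$
Differentiation gives $-t\bar k'(t)=\bar k(t)+k(t)-\sqrt2\,k(\sqrt2t)$. Multiplied by $t^2$, this is the left side of (9) with $a=b=t$. Hence
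$$
-\bar k'(t)\le\sqrt{10}\,\frac{m(t)}{t^2}\sqrt{k(\sqrt2t)}.\tag{17}
$$

(i) Let $k^*=\max_{[a,b]}k$ and $J=\int_a^bm(s)s^{-2}\,ds$. If $a\le t\le b/\sqrt2$, integrate (17) from $t$ to $b/\sqrt2$ and apply (16). This gives
$$
\gamma k(t)\le2\gamma k(b)+\sqrt{10k^*}\,J .
$$
If $b/\sqrt2\le t\le b$, then $k(t)\le M(b)/t^2\le2k(b)$. Since $\sqrt{10}/\gamma<11$, the two cases give
$$
k^*\le2k(b)+11J\sqrt{k^*}.
$$
Therefore $\sqrt{k^*}\le\sqrt{2k(b)}+11J$, which proves (6). Letting $b\to\infty$ and using $k(b)\le V/b^2$ gives (7).

(ii) Put $c=\sqrt2a$. The hypothesis says that $s^{2-2\nu}k(s)$ is nonincreasing on $[a,c]$. Thus $k(c)\le k(a)$, and $-s\,dk(s)\ge(2-2\nu)k(s)\,ds$ as measures. Integration by parts and (16) give
$$
-a^2\bar k'(a)=\int_a^ck(s)\,ds+ak(a)-ck(c)=-\int_a^cs\,dk(s)\ge2\gamma(1-\nu)\,a\,k(a).
$$
By (17), the left side is at most $\sqrt{10}\,m(a)\sqrt{k(a)}$. Since $2\gamma/\sqrt{10}>1/6$, the first inequality in (8) follows. The others are in (5). ∎

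## Appendix C. Proofs for the classification

*Proof of Theorem 2.* Whichever function has exponent $\nu$, the chain (5) gives
$$
m(s)\le\kappa Ks^\nu,\qquad N(s)\ge\kappa^{-2}K^2s^{2\nu}\qquad(\sigma_-\le s\le\sigma_+).
$$
By (5) again, it suffices to bound $N$ from above and $m$ from below.

*Upper bound for $N$.* Apply (6) with $b=\sigma_+$, and use $M\le N$ and (11):
$$
\sqrt{k(s)}\le\sqrt2\,\kappa K\sigma_+^{\nu-1}+\frac{11\kappa K}{1-\nu}s^{\nu-1}\le\frac{13\kappa}{1-\nu}Ks^{\nu-1}.
$$
By (2), on $[\sigma_-,\sigma_+]$,
$$
N(s)=\frac{s^2}{\sigma_+^2}N(\sigma_+)+2s^2\int_s^{\sigma_+}\frac{M(\sigma)}{\sigma^3}\,d\sigma\le B^2K^2s^{2\nu},\qquad B^2:=\frac{170\kappa^2}{(1-\nu)^3}.
$$

*Lower bound for $M$.* For $L_1\ge1$, (2) and monotonicity of $M$ give $N(s/L_1)\le M(s)+L_1^{-2}N(s)$. Choose $L_1^{2-2\nu}=2\kappa^2B^2$. For $L_1\sigma_-\le s\le\sigma_+$,
$$
M(s)\ge\big(\kappa^{-2}L_1^{-2\nu}-B^2L_1^{-2}\big)K^2s^{2\nu}=\beta^2K^2s^{2\nu},\qquad\beta^2:=\frac{L_1^{-2\nu}}{2\kappa^2}.
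$$

*Lower bound for $m$.* Choose $L_2^{2-2\nu}=3B^2/\beta^2$. For $L_1\sigma_-\le a\le\sigma_+/L_2$, inequality (10) with $c=L_2a$ gives
$$
\beta^2K^2a^{2\nu}\le\tfrac12\beta^2K^2a^{2\nu}+\sqrt5\,m(a)\,BKL_2^\nu a^\nu .
$$
Hence $m(a)\ge\beta^2Ka^\nu/(2\sqrt5BL_2^\nu)$. The numbers $B,\beta,L_1,L_2$ depend only on $\nu$ and $\kappa$. ∎

The next proof uses an elementary weak form of the principle that contractions reduce the information in a Gaussian channel. See Aishwarya and Li (2025) for the sharp form.

*Proof of Corollary 1.* Let $N_F$ be the function $N$ for the law $F_\#p_0$. Put $W=F(X_0)+LsZ'$, where $Z'$ is a standard Gaussian independent of $(X_0,X_s)$. The chain rule and the bound on Gaussian-channel information by signal variance give
$$
I(F(X_0);W)\le I(X_0;X_s)+I(X_0;W\mid X_s)\le I(X_0;X_s)+\frac{\|F(X_0)-\mathbb E[F(X_0)\mid X_s]\|^2}{2L^2s^2}.
$$
A conditional variance is half the mean squared distance between two conditionally independent copies. The last numerator is therefore at most $L^2M(s)$. Since $L\ge1$ and $N_F$ is nondecreasing,
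$$
N_F(s)\le N_F(Ls)\le L^2\big(N(s)+M(s)\big)\le2L^2N(s).
$$
The same argument for $F^{-1}$ gives $N\le2L^2N_F$.

By Theorem 2 for $p_0$, the function $\sqrt{N_F}$ has exponent $\nu$ on $[C\sigma_-,\sigma_+/C]$ with constants $(K,\sqrt2LC)$. This includes condition (11) at the upper endpoint of that interval. Apply Theorem 2 to $F_\#p_0$. ∎

## Appendix D. Proofs for the extrapolation barrier

### D.1 Decorrelation

*Proof of Proposition 2.* We have $\xi_b=\int_0^b(\eta_s-\eta_b)\,ds$. Lemma 2 gives $|\langle\xi_b,D_a\rangle|\le2bM(a)/a$. By (1) and (5),
$$
-2\langle\xi_b,x(0)\rangle=\|\xi_b\|^2+\|x(0)\|^2-\|D_b\|^2=E(b)^2+M(b)\in[0,2M(b)].
$$
Since $\xi_a=D_a-x(0)$, the claim follows. ∎

### D.2 The same-seed barrier

*Proof of Theorem 3(i).* Put $t_0=\log a_0$, $t_1=\log a_1$ and $\mu=\min(\nu,1-\nu)$. Define a function with values in the Hilbert space of square-integrable random vectors by
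$$
f(t)=\frac{\xi_{e^t}}{Ke^{\nu t}}\quad(t_0\le t\le t_1),\qquad f(t)=0\quad\text{otherwise}.
$$
On $[t_0,t_1]$ we have $\kappa^{-1}\le\|f(t)\|\le\kappa$. Complexify the space and set
$$
P(\omega)=\frac1{2\pi T}\Big\|\int f(t)e^{-i\omega t}\,dt\Big\|^2 .
$$

*Step 1: the spectrum has positive mass and bounded density.* By Plancherel's theorem, $\int P\ge\kappa^{-2}$. Proposition 2 gives $|\langle f(t),f(t')\rangle|\le3\kappa^2e^{-\mu|t-t'|}$. Expanding the square in $P$ yields
$$
P(\omega)\le\frac{3\kappa^2}{\pi\mu}\le\frac{\kappa^2}{\mu}.\tag{18}
$$

*Step 2: high frequencies carry little mass.* Let $0<h\le1$, and note that $T\ge1$. Put $q(t)=M(e^t)/(K^2e^{2\nu t})$, so that $0\le q\le\kappa^2$ on $[t_0,t_1]$. For $t_0\le t\le t_1-h$,
$$
f(t+h)-f(t)=\frac{D_{e^{t+h}}-D_{e^t}}{Ke^{\nu(t+h)}}-(1-e^{-\nu h})f(t).
$$
By Lemma 2, the squared norm of the first term is at most
$$
q(t+h)-e^{-2\nu h}q(t)\le q(t+h)-q(t)+2h\kappa^2 .
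$$
The integral of this bound over $[t_0,t_1-h]$ is at most $h\kappa^2+2h\kappa^2T$. The second term has squared norm at most $h^2\kappa^2$. The two end intervals, where only one of $f(t)$ and $f(t+h)$ is nonzero, contribute at most $2h\kappa^2$. Altogether,
$$
\int|e^{i\omega h}-1|^2P(\omega)\,d\omega=\frac1T\int\|f(t+h)-f(t)\|^2\,dt\le10\kappa^2h .
$$
Set $\Omega=40\kappa^4$ and average over $h\in[0,2/\Omega]$. For $|\omega|\ge\Omega$, the average of $|e^{i\omega h}-1|^2$ is at least one. Hence
$$
\int_{|\omega|\ge\Omega}P(\omega)\,d\omega\le\frac{10\kappa^2}{\Omega}=\frac1{4\kappa^2}.\tag{19}
$$

*Step 3: the symbol of the rule is rarely small.* The entire function $\phi(\zeta)=\int\rho^\zeta\,w(d\rho)$ satisfies $\phi(0)=1$, and $|\phi|\le A$ on $\operatorname{Re}\zeta\le\nu$. For a bounded holomorphic function on a half-plane, $\log|\phi|$ is at most the Poisson integral of its boundary values (Garnett, 2007, Chapter II). At $\zeta=0$ this gives
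$$
\int\log\frac{A}{|\phi(\nu+i\omega)|}\;\frac{\nu\,d\omega}{\pi(\nu^2+\omega^2)}\le\log A .
$$
The integrand is nonnegative. Define
$$
n=\frac{4\pi\kappa^4(1+\Omega^2)}{\nu\mu},\qquad\delta=(2A)^{-n},\qquad\mathcal B=\{|\omega|\le\Omega:\ |\phi(\nu+i\omega)|<\delta\}.
$$
On $\mathcal B$ the logarithm is at least $n\log(2A)$. The Lebesgue measure of $\mathcal B$ is therefore at most
$$
\frac{\pi(1+\Omega^2)}{\nu n}=\frac{\mu}{4\kappa^4}.
$$
By (18), $\int_{\mathcal B}P\le1/(4\kappa^2)$. With Step 1 and (19), this shows that $P$ has mass at least $1/(2\kappa^2)$ on the set where $|\phi(\nu+i\omega)|\ge\delta$.

*Step 4: return to noise scales.* Let
$$
H(t)=\int\rho^\nu f(t+\log\rho)\,w(d\rho).
$$
Its Fourier transform is that of $f$ multiplied by $\phi(\nu+i\omega)$. Thus
$$
\frac1T\int\|H(t)\|^2\,dt\ge\frac{\delta^2}{2\kappa^2}.
$$
Put $\ell=\log R$. Since $w$ has mass one, $\|H(t)\|=E_w(e^t)/(Ke^{\nu t})$ on $[t_0,t_1-\ell]$. Outside this interval, $H$ is supported on a set of length at most $2\ell$, where $\|H\|\le\kappa A$. Therefore
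$$
\frac1T\int_{a_0}^{a_1/R}\left(\frac{E_w(a)}{Ka^\nu}\right)^2\frac{da}a\ge\frac{\delta^2}{2\kappa^2}-\frac{2\ell\kappa^2A^2}{T}.
$$
Take $C\ge2n+2+\log_2(2\kappa^4)$, so that $(2A)^C\ge8\kappa^4A^2\delta^{-2}$. The hypothesis on $T$ makes the right side at least $\delta^2/(4\kappa^2)\ge(2A)^{-C}$. ∎

### D.3 The barrier in law

*Proof of Theorem 3(ii).* Let $\Delta=W_2(\operatorname{Law}(z_a),p_0)$, so that $\Delta\le E_w(a)\le\kappa AKa^\nu$. Construct $X'\sim p_0$, jointly with the trajectory, so that $\|X'-z_a\|=\Delta$. Define $b<a$ by
$$
(b/a)^{1-2\nu}=\frac1{26\kappa^4A^3}.
$$
For $C$ large enough, the hypothesis on $a$ ensures that $b\ge\sigma_-$. Let $Y=X'+bZ'$ with a fresh standard Gaussian $Z'$, and let $(X^*,Z^*)$ be a posterior split of $Y$ at level $b$. We compute the correlation of $X'$ with $Z^*$ in two ways.

First, (1) gives
$$
\langle X',Z^*\rangle=\langle X',\eta(Y,b)\rangle=M(b)/b.\tag{20}
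$$

Next, $Z'$ is independent of $(X',z_a)$, and $\eta(Y,b)-Z'=(X'-D(Y,b))/b$. Hence
$$
\langle X'-z_a,Z^*\rangle=\frac1b\langle X'-z_a,\,X'-D(Y,b)\rangle\le\frac{\Delta\sqrt{M(b)}}b.\tag{21}
$$

Finally, $\|X'-X^*\|^2=2M(b)$, so for $1\le\rho\le R$,
$$
\|D_{\rho a}-X^*\|\le E(\rho a)+E_w(a)+\Delta+\sqrt{2M(b)}\le5\kappa AK(\rho a)^\nu .
$$
Apply (4) at level $\rho a$. Since $2\nu-1<0$,
$$
|\langle D_{\rho a},Z^*\rangle|\le13\kappa^2A^2K^2a^{2\nu-1}.
$$
Integrate against $|w|$, whose mass is at most $A$, and use the choice of $b$:
$$
|\langle z_a,Z^*\rangle|\le13\kappa^2A^3K^2a^{2\nu-1}=\frac{K^2b^{2\nu-1}}{2\kappa^2}\le\frac{M(b)}{2b}.\tag{22}
$$

Equations (20)–(22) give $\Delta\ge\frac12\sqrt{M(b)}\ge Kb^\nu/(2\kappa)$. This is at least $(2A)^{-C}Ka^\nu$ for a constant $C$ depending only on $\nu$ and $\kappa$. ∎
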